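# $L^q$-regularization counts and locates small defects in the inverse Robin problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Robin coefficient that differs from a known one on finitely many small, separated spots is sought from one noisy Cauchy pair, in two or three dimensions. The spots lie in a flat search region where the reference flux does not vanish, and the noise bound dominates the error made by treating them as points. For every $q\in(0,1)$, a global minimizer of the $L^q$–$H^1$ regularized functional selected by the discrepancy principle is shown to have exactly one connected component of support per spot, provided that every spot is stronger than a constant multiple of the noise bound. Positions and strengths are recovered at the optimal linear rate. No source condition, sign constraint or knowledge of the number of spots is needed. For $q=1$ the conclusion is false: for one defect on a side of the unit square and suitable noise, it fails for all regularization parameters.

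**Keywords:** Inverse Robin problem, $L^q$-regularization, support recovery, discrepancy principle

**MSC 2020:** 65N21, 35R30, 49N45

## 1 Introduction

We study the recovery of the coefficient $\gamma$ in
$$
\begin{cases}-\nabla\cdot(\alpha\nabla u)=f&\text{in }\Omega,\\ \alpha\,\partial_{\mathbf n}u=v&\text{on }\Gamma_c,\\ \alpha\,\partial_{\mathbf n}u+\gamma u=\gamma u_a&\text{on }\Gamma_i\end{cases}\tag{1.1}
$$
from a noisy measurement $g^\delta$ of the solution $u=u(\gamma)$ on $\Gamma_c$. Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded connected Lipschitz polyhedron. Its boundary is divided into an accessible part $\Gamma_c$ and an inaccessible part $\Gamma_i$. The problem is a standard model of corrosion detection [12], and for general coefficients the stability estimates are logarithmic [1].

Damage is often confined to a few spots. The true coefficient is then $\gamma^\dagger+\widehat w$, where $\gamma^\dagger$ is known and $\widehat w$ has small support. Sun, Jiao, Jin and Lu [16] exploited this with an $L^1$ penalty. Fan, Jiao, Lu and Sun [7] proposed an $L^q$ penalty, $0<q<1$, stabilized by an $H^1$ term as in [13]. They proved existence, consistency and finite element convergence. In their experiments $q<1$ is much better than $q=1$ when the support is small or the noise is large, but their theorems do not distinguish the two cases. Our aim is to prove that the difference is real.

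We look for defects in a flat region $\Sigma\subset\Gamma_i$ of dimension $n=d-1$. Let
$$
\mathcal A=\{w\in H^1_0(\Sigma):\underline\gamma\le\gamma^\dagger+w\le\overline\gamma\},\qquad R(w)=\int\Big(\lambda|w|^q+\frac\beta2|\nabla w|^2\Big).
$$

**Problem 1.1.** Find a global minimizer over $\mathcal A$ of
$$
J(w)=\tfrac12\|u(\gamma^\dagger+w)-g^\delta\|_{L^2(\Gamma_c)}^2+R(w).
$$

For constant $\gamma^\dagger$ this is the functional of [7], restricted to perturbations supported in $\overline\Sigma$. Minimizers exist by the argument of [7, Theorem 2.1].

The true perturbation $\widehat w$ is any measurable function that obeys the box constraint, has $\|\widehat w\|_{L^1}\le M$, and vanishes outside $N\ge0$ balls $B(x_j,\ell)$ with
$$
x_j\in\Sigma,\qquad |x_i-x_j|\ge\Delta\quad(i\ne j),\qquad \operatorname{dist}(x_j,\partial\Sigma)\ge\Delta .
$$
The strength of the $j$th defect is $a_j=\int_{B(x_j,\ell)}\widehat w$, and it may have either sign. Put $a=\min_j|a_j|$, with $a=M$ if $N=0$. The noise $e=g^\delta-u(\gamma^\dagger+\widehat w)|_{\Gamma_c}$ has $L^2$ norm at most $\delta$. We work in the regime
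$$
0<\ell\le\tfrac12,\qquad 0<M\le\varepsilon\ell^n,\qquad M\ell|\log\ell|\le\varepsilon\delta,\qquad \delta\le\varepsilon a,\tag{1.2}
$$
where $\varepsilon$ is a small constant. The second condition holds if $\ell$ is a large fixed multiple of the true radius of the defects. The third is the case of small support and large noise; since $\delta$ is only an upper bound, exact data are allowed. The fourth says that every defect is visible above the noise.

In this regime we prove the following.

- For every $q\in(0,1)$, the discrepancy principle yields a reconstruction whose support has exactly $N$ components. The $j$th has the sign of $a_j$, has strength $a_j+O(\delta)$, and lies within $O(\delta/|a_j|)$ of $x_j$ (Theorem 4.1). The detection threshold and both rates are optimal up to constants.
- With an a priori parameter, the leading error in strengths and first moments equals that of a linearized least squares fit that knows $N$. No method has a smaller leading worst-case error (Theorem 4.5 and Remark 4.6).
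- For $q=1$, every geometry admits defects and noise for which the first statement fails for all $\lambda$ and $\beta$. In a test setting of [7], one defect suffices (Section 5).

The closest earlier results concern convex regularization on measures. Duval and Peyré [6] proved recovery of the exact number of point sources under a non-degenerate source condition, and Huynh, Pieper and Walter [11] derived sharp error estimates under such a condition. It fails in the examples of Section 5. Pieper and Petrosyan [15] showed that certain concave penalties on measures give finitely supported minimizers. For the $\ell^q$ penalty, linear rates [8] and oracle properties [10] are known, but the unknown there is a sequence of coefficients in a fixed system. Small corroded spots were treated by asymptotic expansion and a MUSIC algorithm in [4]. To our knowledge, no support recovery theorem was available for an $L^q$ integral penalty in an inverse problem.

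Our starting point comes from the theory of droplets. Energies like $R$ are known to $\Gamma$-converge to a concave function of point masses [5, 14]. This gives only weak convergence, which neither counts components nor yields rates. We combine a quantitative form of the droplet inequality with a Runge approximation, which replaces the source condition and plays the role of the null space property [9]. A vanishing lemma of Alt–Phillips type [3] then turns small errors into exact zeros.

Section 2 treats the forward map and Section 3 the penalty. The recovery theorems are proved in Section 4. Section 5 deals with $q=1$ and gives examples.

The following assumptions and notation are used throughout. The sets $\Gamma_c,\Gamma_i$ are nonempty, disjoint and relatively open. The set $\Sigma$ is relatively open and convex, and $\overline\Sigma$ lies in $\Gamma_i$ and in the interior of one face. We identify the plane of that face with $\mathbb R^n$ and extend functions on $\Sigma$ by zero. The conductivity $\alpha$ is Lipschitz and positive on $\overline\Omega$, and $f,v,u_a$ are square integrable. The coefficient $\gamma^\dagger$ is continuous on $\overline{\Gamma_i}$ with $0<\underline\gamma<\gamma^\dagger<\overline\gamma$. Near $\overline\Sigma$, the functions $\alpha,f,u_a,\gamma^\dagger$ are smooth. Finally,
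$$
\psi:=u_a-u(\gamma^\dagger)\ \text{ has no zero on }\overline\Sigma .
$$
We write $\|\cdot\|$ for the norm of $L^2(\Gamma_c)$ and $\|\cdot\|_1$ for that of $L^1(\mathbb R^n)$. Supports are essential supports. Positive constants $c,C$ depend only on these fixed data, $q$ and $\Delta$. In particular $N\le C$.

## 2 The forward map

For measurable $w$ on $\Sigma$ obeying the box constraint, put
$$
F(w)=\big(u(\gamma^\dagger+w)-u(\gamma^\dagger)\big)|_{\Gamma_c}.
$$
Let $G$ be the symmetric Green function of (1.1) with $\gamma=\gamma^\dagger$. Define
$$
k(x)=\psi(x)G(\cdot,x)|_{\Gamma_c},\qquad K\nu=\int k\,d\nu,\qquad (K^*\rho)(x)=\langle\rho,k(x)\rangle .
$$
By local elliptic regularity, $k\in C^\infty(\overline\Sigma;L^2(\Gamma_c))$. On $\Sigma\times\Sigma$ we have the standard bounds $|G(x,y)|\le C(1+|\log|x-y||)$ for $n=1$ and $|G(x,y)|\le C|x-y|^{-1}$ for $n=2$.

**Lemma 2.1.** *(a) If $w,w'$ obey the box constraint and $\|w\|_1,\|w'\|_1\le t^n$ with $t\le c$, then*
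$$
\|F(w)-F(w')-K(w-w')\|\le Ct|\log t|\,\|w-w'\|_1 .
$$
*(b) The range of $K^*$ is dense in $C^m(\overline\Sigma)$ for every $m$.*

*Proof.* (a) Let $\mathcal G$ be the integral operator on $\Sigma$ with kernel $G$. Splitting the integral at distance $t$ gives
$$
\sup_x\int|G(x,y)||w(y)|\,dy\le\eta:=Ct|\log t|\le\tfrac12 .
$$
Hence $\varphi\mapsto\mathcal G(w\varphi)$ has norm at most $\eta$ on $L^\infty$, and $\varphi\mapsto w\mathcal G\varphi$ has norm at most $\eta$ on $L^1$.

Let $z$ be the trace of $u(\gamma^\dagger+w)-u(\gamma^\dagger)$ on $\Sigma$, and let $\mu=w(\psi-z)$. Subtracting the equations gives $z=\mathcal G\mu$ and $F(w)=K(\mu/\psi)$. A Neumann series shows that $\|z\|_\infty\le C\eta$. With the same notation for $w'$,
$$
\mu-\mu'-\psi(w-w')=-(w-w')z'-w\,\mathcal G(\mu-\mu').
$$
Thus $\|\mu-\mu'\|_1\le C\|w-w'\|_1$, and the left side has $L^1$ norm at most $C\eta\|w-w'\|_1$. This proves (a).

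(b) Since $\psi$ is smooth and has no zero, we may omit it. Suppose that $\nu\in C^m(\overline\Sigma)^*$ annihilates $\int_{\Gamma_c}G(y,\cdot)\rho(y)\,dy$ for all $\rho$. Away from $\overline\Sigma$, the function $z(y)=\langle\nu,G(y,\cdot)\rangle$ solves the homogeneous problem, and both of its Cauchy data vanish on $\Gamma_c$. Uniqueness for the Cauchy problem with Lipschitz coefficients [2] gives $z=0$ in $\Omega$. So $\nu$ annihilates the trace of every solution generated by a source $h\in C_c^\infty(\Omega)$.

Let $\varphi$ be smooth on the face and supported near $\overline\Sigma$. The homogeneous equation and Robin condition recursively determine all normal derivatives of a formal solution with trace $\varphi$. By Borel's lemma they are attained by a smooth $\Phi$ supported near $\overline\Sigma$. The source $h=-\nabla\cdot(\alpha\nabla\Phi)$ vanishes to infinite order on the boundary, so it is a $C^\infty$ limit of functions in $C_c^\infty(\Omega)$. By local regularity, $\langle\nu,\varphi\rangle=0$. Hence $\nu=0$. □

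Let $\|\cdot\|_*$ be the norm dual to $C^1(\overline\Sigma)$. A bounded subset $\mathcal F$ of $C^2(\overline\Sigma)$ is precompact in $C^1(\overline\Sigma)$. By (b), it can be covered by finitely many $C^1$ balls of radius $t$ with centers in the range of $K^*$. Therefore, for every $t>0$ and every finite signed measure $\nu$ on $\overline\Sigma$,
$$
\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,d\nu\Big|\le t\|\nu\|_*+C_{t,\mathcal F}\|K\nu\|.\tag{2.1}
$$

## 3 The $L^q$-regularization term

Let $q\in(0,1)$ and $p=n(2-q)+2$, and define
$$
\theta=1-\frac{2(1-q)}p,\qquad \Lambda=\lambda\Big(\frac\beta\lambda\Big)^{n(1-q)/p},\qquad L(m)=\Big(\frac{\beta m^{2-q}}{\lambda}\Big)^{1/p}.
$$
Thus $\theta=(2+q)/(4-q)$ for $d=2$ and $\theta=2/(3-q)$ for $d=3$. The substitution $w(x)=mL(m)^{-n}W(x/L(m))$ gives
$$
\|w\|_1=m\|W\|_1,\qquad R(w)=\Lambda m^\theta E(W),\qquad E(W):=\int_{\mathbb R^n}\Big(|W|^q+\frac12|\nabla W|^2\Big).\tag{3.1}
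$$
We call this working *in units of mass $m$*. The same integrals over a set $O$ are denoted by $R(w;O)$ and $E(W;O)$. All functions in this section belong to $H^1(\mathbb R^n)$ and have finite energy.

**Lemma 3.1.** *Let $Q$ be a cube with side in $[1,2]$, and let $Y=E(W;Q)\le E_0$. With $\sigma=2(2-q)/(n(2-q)+2q)$ and $C$ depending also on $E_0$,*
$$
\int_QW^2\le CY^{1+\sigma},\qquad \int_Q|W|\le CY^{1/\theta}.
$$

*Proof.* Divide $Q$ into cubes $Q'$ of side $h$. A median $c'$ of $W$ on $Q'$ satisfies $|c'|^qh^n\le2\int_{Q'}|W|^q$. Applying the Poincaré inequality on each $Q'$ and summing, we get
$$
\int_QW^2\le Ch^2Y+Ch^{n-2n/q}Y^{2/q}.
$$
Choosing $h$ comparable to $Y^{\sigma/2}$ gives the first bound. The second follows from the Hölder inequality
$$
\int_Q|W|\le\Big(\int_Q|W|^q\Big)^{1/(2-q)}\Big(\int_QW^2\Big)^{(1-q)/(2-q)}.\qquad\square
$$

The next lemma says that an almost minimizer vanishes wherever its energy is small. Its proof is a De Giorgi iteration. The cubes $Q_s$ are concentric and have side $s$.

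**Lemma 3.2.** *For each $A>0$ there is $c_A\in(0,1]$ with the following property. Suppose that*
$$
E(W)\le E((1-\zeta)W)+A\|\zeta W\|_1
$$
*for all Lipschitz $\zeta:\mathbb R^n\to[0,1]$ vanishing outside $Q_2$. If $E(W;Q_2)\le c_A$, then $W=0$ on $Q_1$.*

*Proof.* Let $Q^i=Q_{1+2^{-i}}$ and $Y_i=E(W;Q^i)$. Take $\zeta=1$ on $Q^{i+1}$ and $\zeta=0$ outside $Q^i$, with $|\nabla\zeta|\le C2^i$. By the hypothesis and Lemma 3.1,
$$
Y_{i+1}\le\int_{Q^i}\big(A|W|+|\nabla\zeta||W||\nabla W|+|\nabla\zeta|^2W^2\big)\le C_A4^iY_i^{1+\sigma'},
$$
where $\sigma'=\min\{1/\theta-1,\sigma/2\}>0$. If $C_AY_0^{\sigma'}\le4^{-1/\sigma'}$, induction gives $Y_i\le4^{-i/\sigma'}Y_0\to0$. □

The following scaling law and the existence of an optimal profile are known; see [5, 14]. We include a proof that gives the properties needed below.

**Lemma 3.3.** *The number $c_q=\inf\{E(W):\|W\|_1=1\}$ is positive. It is attained by a bounded, radial, compactly supported $U\ge0$. For all $w$,*
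$$
R(w)\ge c_q\Lambda\|w\|_1^\theta.\tag{3.2}
$$

*Proof.* Summing Lemma 3.1 over the unit lattice gives $c_q>0$, and (3.2) follows from (3.1). After symmetrization, a minimizing sequence is nonnegative and radially nonincreasing. It is bounded in $H^1$ by Lemma 3.1. It is also bounded by $C|y|^{-n/q}$, which is integrable at infinity. A subsequence therefore converges in $L^1$ to a minimizer $U$.

Since $E((1-\zeta)U)\ge c_q(1-\|\zeta U\|_1)$, Lemma 3.2 applies on all distant cubes, and $U$ has compact support. Comparison with $U-t\varphi$, where $\varphi\ge0$ is smooth and supported near $0$, gives $-\Delta U\le c_q$ near $0$. Hence $U$ is bounded. □

The *droplet* of strength $b\ne0$ at $y$ is
$$
U_{b,y}(x)=bL(|b|)^{-n}U\big((x-y)/L(|b|)\big).
$$
It satisfies $R(U_{b,y})=c_q\Lambda|b|^\theta$. Its radius and its height both increase with $|b|$.

We measure the distance of $V$ from a droplet by the deficit
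$$
\mathcal D(V)=R(V)-c_q\Lambda\Big|\int V\Big|^\theta\ge0 .
$$
By concavity, for $s,t\ge0$,
$$
s^\theta+t^\theta\ge(s+t)^\theta+(1-\theta)\min\{s,t\}^\theta.\tag{3.3}
$$
If $V=V'+V''$ with $V'V''=0$, then $R(V)=R(V')+R(V'')$. So (3.2) and (3.3) give
$$
\mathcal D(V)\ge(1-\theta)c_q\Lambda\min\{\|V'\|_1,\|V''\|_1\}^\theta.\tag{3.4}
$$

**Lemma 3.4.** *Let $m=\|V\|_1>0$. There is a point $y$ in the closed convex hull of $\operatorname{supp}V$ such that, for all $s\ge0$,*
$$
R(V;\{|x-y|>s\})\le C\mathcal D(V)+C\Lambda m^\theta \exp(-cs/L(m)),\tag{3.5}
$$
$$
\int_{|x-y|>s}|V|\le C(\mathcal D(V)/\Lambda)^{1/\theta}+Cm\exp(-cs/L(m)).\tag{3.6}
$$

*Proof.* Work in units of mass $m$, and let $D$ be the rescaled deficit. Then $\|V\|_1=1$ and $E(V)\le c_q+D$. Both claims are trivial if $D\ge1$, so let $D<1$. By Lemma 3.1, the masses $m_Q=\int_Q|V|$ of the unit lattice cubes satisfy
$$
1=\sum m_Q\le(\max m_Q)^{1-\theta}\sum m_Q^\theta\le C(\max m_Q)^{1-\theta}.
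$$
Let $y$ be the center of a cube with $m_Q\ge c$. For $i=0,1,\dots$ put
$$
O_i=\{|x-y|_\infty>i+\tfrac12\},\qquad Y_i=E(V;O_i),\qquad d_i=Y_i-Y_{i+1}.
$$
The layer $O_i\setminus O_{i+1}$ is a union of lattice cubes, so the integral of $|V|+V^2$ over it is at most $Cd_i$.

Cut $V$ into an inner part $V'$ and an outer part $V''$, using Lipschitz cutoffs that fall from $1$ to $0$ between the two sides of the layer and its middle. Then
$$
E(V')\le E(V)-Y_i+Cd_i,\qquad E(V'')\le Y_{i+1}+Cd_i .
$$
Their $L^1$ norms satisfy $m'\ge c$ and $1-Cd_i\le m'+m''\le1$. Add the two energy bounds and use (3.2) and (3.3). Since $\min\{m',m''\}\ge cm''$, we find
$$
m''\le(m'')^\theta\le C(D+d_i).
$$
The first energy bound and $E(V')\ge c_qm'$ now give
$$
Y_{i+1}\le Y_i\le D+c_q(1-m')+Cd_i\le C(D+Y_i-Y_{i+1}).
$$
Hole filling yields $Y_{i+1}\le\frac C{C+1}(D+Y_i)$, and hence $Y_i\le CD+C\exp(-ci)$. Lemma 3.1 also gives $\int_{O_i}|V|\le CY_i^{1/\theta}$. This proves both estimates. Finally, projecting $y$ onto the closed convex hull of the support does not increase its distance from any point of the support. □

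## 4 Support recovery and the discrepancy principle

We fix the ratio of the two parameters by
$$
\beta=\lambda\,\ell^{p}M^{q-2},\qquad\text{that is,}\qquad L(M)=\ell.\tag{4.1}
$$
Their common size determines the detection threshold $\kappa=\Lambda^{1/(2-\theta)}$.

**Theorem 4.1.** *Let $q\in(0,1)$ and $\Delta>0$. There are $\varepsilon,C_0,C>0$, depending only on $q$, $\Delta$ and the fixed data, with the following property. Assume (1.2) and (4.1). Let $w$ be a minimizer of Problem 1.1 obtained by either of these rules.*

*(a) A priori choice: $C_0\delta\le\kappa\le\delta(a/\delta)^{(1-\theta)/(2-\theta)}$. The value $\kappa=C_0\delta$ is always allowed.*

*(b) Discrepancy principle: for $i=0,1,\dots$ take any minimizer with $\lambda=2^{-i}M^{2-q}\ell^{-n(1-q)}$, and stop when $\|u(\gamma^\dagger+w)-g^\delta\|\le2\delta$. This procedure terminates.*

*Then $\operatorname{supp}w$ has exactly $N$ connected components $S_1,\dots,S_N$. On $S_j$ we have $a_jw\ge0$, and*
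$$
\operatorname{diam}S_j\le C\ell|\log\ell|,\qquad \Big|\int_{S_j}w-a_j\Big|+|a_j|\sup_{x\in S_j}|x-x_j|\le C\delta.\tag{4.2}
$$

Rule (b) uses only $M$, $\ell$ and $\delta$. It requires no knowledge of $N$, $\Delta$, the signs or the constants of the theorem.

The proof rests on two lemmas. In both, (1.2) and (4.1) hold with $\varepsilon$ small, $\kappa\ge\delta$, and $w$ is any minimizer. Note that $\ell|\log\ell|\le\varepsilon^2$, so $\ell$ is small. Write
$$
\rho=e+F(\widehat w)-F(w),\qquad\tau=\|\rho\|+\delta,\qquad \delta_1=M\ell|\log\ell|,\qquad\delta_2=\Lambda a^{\theta-1}.
$$
Thus $\rho$ is the residual. The numbers $\delta_1$ and $\delta_2$ will bound the error of the point model and the bias of the penalty.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,\Delta/4)$ and supported in $B(0,\Delta/2)$. For $j=1,\dots,N$ put
$$
\chi_j=\chi(\cdot-x_j),\qquad V_j=\chi_jw,\qquad b_j=\int V_j .
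$$
Let $y_j$ be the point that Lemma 3.4 assigns to $V_j$, with $y_j=x_j$ if $V_j=0$. Finally, set $\chi_0=1-\sum_j\chi_j$, $V_0=\chi_0^{1/q}w$, and
$$
H=\ell\Lambda M^\theta,\qquad X=\sum_{j=1}^N\mathcal D(V_j)+qR(V_0)+H .
$$

**Lemma 4.2.** *We have*
$$
X\le C\Lambda\tau^\theta,\qquad |b_j-a_j|+|b_j||y_j-x_j|\le C\tau,\qquad \|\rho\|\le\delta+C(\delta_1+\delta_2).
$$

*Proof. Step 1: comparison with droplets.* Let $w_c=\sum_jU_{a_j,x_j}$. Its droplets have radius at most $C\ell$ and height at most $CM\ell^{-n}\le C\varepsilon$, so $w_c\in\mathcal A$. Let $\widehat\nu$ be the measure with atoms $a_j$ at $x_j$. By Lemma 2.1(a) and the smoothness of $k$, both $F(w_c)$ and $F(\widehat w)$ lie within $C\delta_1$ of $K\widehat\nu$. Hence $J(w)\le J(w_c)$ gives
$$
\tfrac12\|\rho\|^2+R(w)\le\tfrac12(\delta+C\delta_1)^2+c_q\Lambda\sum_j|a_j|^\theta.\tag{4.3}
$$
Since $\delta\le\kappa$, we have $\delta^2\le\Lambda\delta^\theta\le\Lambda M^\theta$. Thus $R(w)\le C\Lambda M^\theta$, and (3.2) gives $\|w\|_1\le CM\le\ell^n$. Lemma 2.1(a) therefore applies to $w$, and the measure $\nu=w\,dx-\widehat\nu$ satisfies
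$$
\|K\nu\|\le C\tau.\tag{4.4}
$$

*Step 2: localization.* Lemma 3.1, in units of mass $M$, gives $\beta\int w^2\le C\ell^2\Lambda M^\theta$. Consequently
$$
\beta\int(w^2+|w||\nabla w|)\le CH.\tag{4.5}
$$
Let $I(w)$ be the integrand of $R(w)$. If $0\le\varphi\le1$ and $|\nabla\varphi|\le C$, then (4.5) gives $R(\varphi w)\le\int\varphi^qI(w)+CH$. The $\chi_j$ with $j\ge1$ have disjoint supports, so $\sum_{j\ge1}\chi_j^q+q\chi_0\le1$. It follows that
$$
\sum_{j\ge1}R(V_j)+qR(V_0)\le R(w)+CH .
$$
Together with (4.3), this yields
$$
\tfrac12\|\rho\|^2+X\le\tfrac12(\delta+C\delta_1)^2+c_q\Lambda\sum_j\big(|a_j|^\theta-|b_j|^\theta\big)+CH.\tag{4.6}
$$

*Step 3: the moments.* Put
$$
\xi=(X/\Lambda)^{1/\theta},\qquad Z=\sum_{j\ge1}\Big(|b_j-a_j|+\Big|\int(x-x_j)V_j\Big|\Big).
$$
Integrate (3.6) over $0<s<\Delta$, apply (3.4) to the positive and negative parts of $V_j$, and apply (3.2) to $V_0$. These give, respectively,
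$$
\int|x-y_j||V_j|\le C(\xi+\delta),\qquad\|V_j\|_1\le|b_j|+C\xi,\qquad\|V_0\|_1\le C\xi .
$$
Since $b_j(y_j-x_j)=\int(x-x_j)V_j-\int(x-y_j)V_j$ and $|y_j-x_j|\le\Delta$, we deduce that
$$
|b_j||y_j-x_j|+\int|x-x_j||V_j|\le C(Z+\xi+\delta).\tag{4.7}
$$
For $\varphi\in C^1(\overline\Sigma)$,
$$
\int\varphi\,d\nu=\sum_{j\ge1}\varphi(x_j)(b_j-a_j)+\sum_{j\ge1}\int(\varphi-\varphi(x_j))V_j+\int\varphi\chi_0w .
$$
Considering the cases $\chi_0\ge\frac12$ and $0<\chi_0<\frac12$ separately shows that
$$
\chi_0\le C\Big(\chi_0^{1/q}+\sum_{j\ge1}|x-x_j|\chi_j\Big).
$$
Hence $\|\nu\|_*\le C(Z+\xi+\delta)$.

The terms of $Z$ are the integrals against $\nu$ of $\chi_j$ and $(x-x_j)\chi_j$. These functions are bounded in $C^2$, uniformly in the points $x_j$. So (2.1) and (4.4) give $Z\le Ct(Z+\xi+\delta)+C_t\tau$. After absorbing $Z$ and renaming $t$, we have
$$
Z\le t\xi+C_t\tau\qquad\text{for every }t>0.\tag{4.8}
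$$

*Step 4: conclusion.* In (4.6) use $|a_j|^\theta-|b_j|^\theta\le Z^\theta$, $\delta^2\le\Lambda\delta^\theta$ and $H\le\Lambda(M\ell)^\theta\le\Lambda\delta^\theta$. Dividing by $\Lambda$ gives
$$
\xi^\theta\le C\delta^\theta+C(t\xi+C_t\tau)^\theta .
$$
For a small fixed $t$ this yields $\xi\le C\tau$. The first two claims now follow from (4.7) and (4.8).

For the third, use $|a_j|^\theta-|b_j|^\theta\le a^{\theta-1}|a_j-b_j|$ and $H\le\delta\delta_2$ in (4.6). We obtain $\|\rho\|^2\le(\delta+C\delta_1)^2+C\delta_2\tau$. Either $\|\rho\|\le\delta+C\delta_1$, or $\tau\le2\|\rho\|$ and division by $\|\rho\|$ gives the claim. □

**Lemma 4.3.** *There is $c_1\in(0,1)$ such that, if $\tau\le c_1\min\{\kappa,a\}$, then the conclusions of Theorem 4.1 hold with $\tau$ in place of $\delta$.*

*Proof.* Put $m_0=\min\{\kappa,a\}$. Then $m_0^2\le\Lambda m_0^\theta$ and $L(m_0)\le\ell$. By Lemma 4.2, for small $c_1$ the number $b_j$ has the sign of $a_j$, $|b_j|\ge|a_j|/2$, and $|y_j-x_j|\le C\tau/|a_j|$.

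Suppose that $w'=\zeta w\in H^1$, where $\zeta$ is measurable with values in $[0,1]$. Then $w-w'\in\mathcal A$, and Lemma 2.1(a) gives $\|F(w)-F(w-w')\|\le C\|w'\|_1$. By minimality,
$$
R(w)\le R(w-w')+C(\tau+\|w'\|_1)\|w'\|_1.\tag{4.9}
$$

*Step 1: $w$ vanishes away from the points $y_j$.* Let $s=C'\ell|\log\ell|$, and let $O$ be the set where $|x-y_j|>s$ for all $j$. For a large constant $C'$, (3.5) gives $R(V_j;O)\le C(\mathcal D(V_j)+H)$ for $j\ge1$. At every point one of $\chi_0,\dots,\chi_N$ is at least $\frac12$. Where $\chi_j\ge\frac12$, we have $I(w)\le C(I(V_j)+\beta w^2)$. With (4.5) we obtain
$$
R(w;O)\le CX\le Cc_1^\theta\Lambda m_0^\theta .
$$

Work in units of mass $m_0$, and take a cube $Q_2$ inside the rescaled set $O$. Then $E(W;Q_2)\le Cc_1^\theta\le1$. For the cutoffs of Lemma 3.2, Lemma 3.1 gives $\|\zeta w\|_1\le Cm_0$. The last term in (4.9) is then at most
$$
Cm_0^2\|\zeta W\|_1\le C\Lambda m_0^\theta\|\zeta W\|_1 .
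$$
So the hypothesis of Lemma 3.2 holds with $A$ independent of $c_1$. For small $c_1$ we conclude that $w$ vanishes outside the balls $\overline B(y_j,s+2\ell)$.

Since $\ell|\log\ell|\le\delta/|a_j|$, the $j$th ball lies in $B(x_j,C\tau/|a_j|)\subset B(x_j,\Delta/4)$. In particular $w=\sum_{j\ge1}V_j$, and each $V_j$ is nonzero.

*Step 2: no $V_j$ splits.* Suppose that $V_j=V'+V''$, where $V',V''$ are nonzero $H^1$ functions with $V'V''=0$. Let $m=\|V'\|_1\le\|V''\|_1$. By (3.2) and (4.9) with $w'=V'$,
$$
c_q\Lambda m^\theta\le C(\tau+m)m .
$$
If $m\le m_0$, this gives $m^{1-\theta}\ge c\Lambda/m_0\ge cm_0^{1-\theta}$. So $m\ge cm_0$ in every case. Then (3.4) gives $X\ge c\Lambda m_0^\theta$, which contradicts $X\le Cc_1^\theta\Lambda m_0^\theta$ for small $c_1$.

A change of sign would give such a splitting. So would a disconnected support, because a disconnected compact set is the union of two compact sets at positive distance. Hence $V_j$ has one sign and $S_j=\operatorname{supp}V_j$ is connected. The bounds (4.2) follow from Step 1 and Lemma 4.2. □

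*Proof of Theorem 4.1.* The upper bound in rule (a) is equivalent to $\delta_2\le\delta$. Whenever it holds and $\kappa\ge\delta$, Lemma 4.2 gives $\tau\le C_1\delta$, where we may take $C_1\ge3$. Set $C_0=C_1/c_1$ and require $\varepsilon\le1/C_0$. Then Lemma 4.3 applies under rule (a). For small $\varepsilon$, the value $\kappa=C_0\delta$ satisfies the upper bound.

Under rule (b), the successive thresholds are $\kappa_i=2^{-i/(2-\theta)}M$, and $\kappa_0\ge C_0\delta$. At the last index with $\kappa_i\ge C_0\delta$ we have $\kappa_i\le2C_0\delta$, and hence $\delta_2\le C\varepsilon^{1-\theta}\delta$. For small $\varepsilon$, Lemma 4.2 shows that the residual at this index is at most $2\delta$. So the procedure stops at an index with $\kappa\ge C_0\delta$ and $\tau\le3\delta$, and Lemma 4.3 applies again. □

**Remark 4.4.** The threshold and rates cannot be improved. Consider a defect of one sign. By Lemma 2.1(a) and (1.2), each of the following changes the exact data by at most $\delta$: deleting it if $|a_j|\le c\delta$, reducing its strength by $c\delta$, or translating it by $c\delta/|a_j|$. No method can distinguish the resulting configurations.

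We can also identify the leading error. Let $N\ge1$, and define the moment vector and the linearized data map by
$$
\mathbf m(w)=\Big(\int\chi_jw,\ \int(x-x_j)\chi_jw\Big)_{j=1}^N,\qquad T\big((b_j,h_j)_j\big)=\sum_j\big(b_jk(x_j)+h_j\cdot\nabla k(x_j)\big).
$$
By Lemma 2.1(b), $T$ is injective. By compactness, its pseudoinverse $T^+$ is bounded uniformly over the allowed points $x_j$. The vector $T^+e$ is the error of the linearized least squares fit with $N$ known.

**Theorem 4.5.** *Under the assumptions of Theorem 4.1 with rule (a), and with $\omega=\delta_1+\delta^2/a$,*
$$
|\mathbf m(w)-\mathbf m(\widehat w)-T^+e|\le C\big(\delta_2+\sqrt{\delta\omega}\big).
$$
*For $\kappa=C_0\delta$, the right side is $o(\delta)$ as $\delta/a\to0$ and $\delta_1/\delta\to0$.*

*Proof.* Write $\mathbf m^*=\mathbf m(\widehat w)+T^+e$ as $(b_j^*,b_j^*(y_j^*-x_j))_j$. Then $|b^*_j-a_j|+|a_j||y^*_j-x_j|\le C\delta$. So $w^*=\sum_jU_{b_j^*,y_j^*}$ is admissible, and $\mathbf m(w^*)=\mathbf m^*$. Lemma 2.1(a), Taylor's formula and (4.2) give
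$$
\|F(\widetilde w)-T\mathbf m(\widetilde w)\|\le C\omega\qquad\text{for }\widetilde w=w,\ w^*,\ \widehat w.\tag{4.10}
$$
Let $P$ be the orthogonal projection onto $(\operatorname{ran}T)^\perp$, and let $h=\mathbf m^*-\mathbf m(w)$, which is $O(\delta)$. The residuals of $w$ and $w^*$ are $Pe+Th+O(\omega)$ and $Pe+O(\omega)$. Moreover,
$$
R(w^*)-R(w)\le c_q\Lambda\sum_j\big(|b_j^*|^\theta-|b_j|^\theta\big)\le C\delta_2|h| .
$$
Thus $J(w)\le J(w^*)$ gives $c|h|^2\le\|Th\|^2\le C\delta\omega+C\delta_2|h|$, which proves the estimate. For $\kappa=C_0\delta$ we have $\delta_2=C_0^{2-\theta}\delta(\delta/a)^{1-\theta}$. □

**Remark 4.6.** The resulting worst-case error $(\|T^+\|+o(1))\delta$ is optimal, including the constant. Choose $h$ with $\|Th\|=1$ and $|h|=\|T^+\|$, and form the two sums of droplets with moments $\mathbf m(\widehat w)\pm(\delta-C\omega)h$. As in (4.10), both have data within $\delta$ of $u(\gamma^\dagger)|_{\Gamma_c}+T\mathbf m(\widehat w)$. Any estimate of the moments from these data errs by at least $\|T^+\|(\delta-C\omega)$ for one of them.

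## 5 $L^1$-regularization and examples

Fix points $x_1,\dots,x_N$ and signs $s_j=\pm1$, with $N\ge1$. There is a unique $\rho_V\in\operatorname{ran}T$ such that $\Phi_V=K^*\rho_V$ satisfies
$$
\Phi_V(x_j)=s_j,\qquad\nabla\Phi_V(x_j)=0\qquad(j=1,\dots,N).
$$
This is the vanishing derivative precertificate of Duval and Peyré [6], who showed that it governs support stability for linear problems on measures. We adapt their obstruction to Problem 1.1 and make it uniform in both parameters.

**Theorem 5.1.** *Suppose that $\sup_\Sigma|\Phi_V|>1$. There are $\varepsilon>0$ and a unit vector $e_0\in L^2(\Gamma_c)$, depending on the points and signs, with the following property. Let $\widehat w$ have these centers and satisfy (1.2), let the noise be $e=\delta e_0$, and put $r=\varepsilon\sqrt{\delta/M}$. For $q=1$ and any $\lambda>0$, $\beta\ge0$, no minimizer of Problem 1.1 satisfies*
$$
\|w\|_1\le2M,\qquad\operatorname{supp}w\subset\bigcup_jB(x_j,r),\qquad s_j\int_{B(x_j,r)}w>0\ \text{ for all }j.\tag{5.1}
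$$

With $s_j=\operatorname{sign}a_j$, the reconstruction of Theorem 4.1 satisfies (5.1) with radius $C\delta/a$. This is much smaller than $r$ when $a$ is comparable to $M$ and $\delta/M$ is small.

*Proof.* Choose $x_*\in\Sigma$ with $|\Phi_V(x_*)|>1$, and let $s_*$ be the sign of $\Phi_V(x_*)$. As before, $P$ projects onto $(\operatorname{ran}T)^\perp$. Since $x_*$ is none of the $x_j$, Lemma 2.1(b) gives $Pk(x_*)\ne0$. Set $e_0=s_*Pk(x_*)/\|Pk(x_*)\|$.

If the claim is false, there is a sequence of minimizers satisfying (5.1) with $\varepsilon\to0$. Along it $\ell,r\to0$. By Lemma 2.1(a) and Taylor's formula, the residuals satisfy
$$
P\rho=\delta e_0+O(\delta_1+Mr^2)=\delta e_0+o(\delta).
$$
The range of $T$ is finite-dimensional. So along a subsequence $\rho/\|\rho\|$ converges to a unit vector $\rho_\infty$, with $P\rho_\infty=t_\infty e_0$ and $t_\infty\ge0$.

Compare $w$ with $w\pm t\varphi$, where $\varphi\in C_c^\infty(\Sigma)$ is supported outside the closed balls, and let $t\downarrow0$. Lemma 2.1(a) gives
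$$
|K^*\rho|\le\lambda+C\ell|\log\ell|\,\|\rho\|\qquad\text{outside the balls}.
$$
Next let $w_j\ne0$ be the restriction of $\max\{s_jw,0\}$ to $B(x_j,r)$. Replacing $w$ by $w-ts_jw_j$ lowers the penalty by at least $\lambda t\|w_j\|_1$. Hence
$$
s_jK^*\rho\ge\lambda-C\ell|\log\ell|\,\|\rho\|\qquad\text{at some point of }\overline B(x_j,r).
$$
In particular $\lambda\le C\|\rho\|$, and we may assume that $\lambda/\|\rho\|\to\lambda_\infty$.

In the limit, $|K^*\rho_\infty|\le\lambda_\infty$ on $\Sigma$ and $K^*\rho_\infty(x_j)=s_j\lambda_\infty$. The points $x_j$ are interior extrema, so $\nabla K^*\rho_\infty(x_j)=0$. It follows that $\rho_\infty=\lambda_\infty\rho_V+t_\infty e_0$. Evaluation at $x_*$ gives
$$
\lambda_\infty|\Phi_V(x_*)|+t_\infty\|Pk(x_*)\|\le\lambda_\infty .
$$
This forces $\lambda_\infty=t_\infty=0$, which contradicts $\|\rho_\infty\|=1$. □

**Example 5.2.** Take the setting of [7, Example 5.5]: $\Omega=(0,1)^2$, $\Gamma_i=(0,1)\times\{1\}$, $\alpha=\gamma^\dagger=1$, $f=-4$ and $u_a=x^2+y^2+1$. The flux $v$ equals $2$ on the right side and $0$ on the rest of $\Gamma_c$. Then $u(\gamma^\dagger)=x^2+y^2-1$ and $\psi=2$. Place one positive defect at $x_1=\frac12$, as in [7, Example 5.1], and let $\Sigma$ be any open interval around it with closure in $(0,1)$.

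Write $h=k/2$. By symmetry,
$$
\Phi_V(x)=\langle h(x),h(\tfrac12)\rangle/\|h(\tfrac12)\|^2 .
$$
We show that $\langle h''(\frac12),h(\frac12)\rangle>0$. Let $0<\omega_0<\omega_1<\cdots$ be the positive roots of $\omega\tan\omega=1$, and let $Y_i$ be $\cos(\omega_iy)$ normalized in $L^2(0,1)$. Separation of variables gives, on the left side and on the bottom,
$$
h(x)(0,y)=\sum_{i\ge0}Y_i(y)Y_i(1)\frac{\cosh\omega_i(1-x)}{\omega_i\sinh\omega_i},\qquad
h(x)(x',0)=1+2\sum_{i\ge1}\frac{\cos i\pi x\,\cos i\pi x'}{i\pi\sinh i\pi+\cosh i\pi}.
$$
Since $\omega_0<1$, the two vertical sides contribute
$$
\sum_{i\ge0}\frac{Y_i(1)^2}{2\sinh^2(\omega_i/2)}\ge\frac{\cos^21}{2\sinh^2(1/2)}>\frac12
$$
to the inner product. The bottom contributes at least $-2\sum_{i\ge1}\sinh^{-2}(2\pi i)>-10^{-4}$.

So $\Phi_V$ has a strict local minimum, equal to $1$, at the defect, and Theorem 5.1 applies. Taking $M=a$, every $q<1$ localizes this defect to within $C\delta/a$. For $q=1$, no choice of parameters gives a reconstruction with the right sign, $L^1$ norm at most $2a$, and support within $\varepsilon\sqrt{\delta/a}$ of the defect.

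**Example 5.3.** In any geometry, take opposite signs at $x_0\pm t\mathbf v$, where $x_0\in\Sigma$ and $|\mathbf v|=1$. The range of $T$ is spanned by divided differences. As $t\to0$, these converge to the values at $x_0$ of $\partial_{\mathbf v}^ik$, $0\le i\le3$, together with $\partial_{\mathbf v^\perp}k$ and $\partial_{\mathbf v}\partial_{\mathbf v^\perp}k$ if $n=2$.

The limits are linearly independent by Lemma 2.1(b). They lie in the closure of the range of $K$, on which $K^*$ is injective. Hence $\|\rho_V\|\le C\sup|\Phi_V|$ uniformly for small $t$. On the other hand, $1/t\le\sup|\nabla\Phi_V|\le C\|\rho_V\|$. So Theorem 5.1 applies for each small fixed $t$, while Theorem 4.1 applies with $\Delta=2t$.

## 6 Conclusion

For small separated defects in the regime (1.2), $L^q$-regularization with any $q\in(0,1)$ returns the exact number and signs of the defects. It finds their positions and strengths with optimal accuracy. The $L^1$ minimizer can fail to do so for every choice of parameters, even for one defect. This gives a rigorous form to the advantage observed numerically in [7].

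The results concern global minimizers of the unsmoothed problem, and they do not assert that a particular iteration finds one. They do not recover the shape of a defect, nor do they cover the limit $\delta\to0$ for a defect of fixed size. The constants depend on the separation $\Delta$ through the Runge approximation and have not been made explicit.
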